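\documentclass[11pt]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}

\title[Singular Control of Reflected Diffusions: A Short Proof]{A Short Solution of Ferrari's Singular Control Problem for Reflected Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
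A one-dimensional diffusion is reflected at zero at a constant marginal cost, and can be pushed down for a state-dependent marginal reward. Ferrari studied the resulting discounted control problem for nondegenerate $C^1$ Lipschitz coefficients and a natural boundary at infinity. The reward is $C^2$, does not exceed the cost at zero, and satisfies a growth condition and one of three sign conditions. We give one short proof for all three cases. A single ratio increases and then decreases, and it vanishes at infinity. This locates the free boundary, gives the gradient constraint, and makes a transversality estimate unnecessary. Several of the original assumptions are not needed. The proof also shows exactly when the free boundary is finite, which corrects an existence claim in the arXiv version of Ferrari's paper.
\end{abstract}

\maketitle

\smallskip

{\textbf{MSC2020 subject classification}}: 93E20, 60J60.

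\section{Introduction}

A firm whose shareholders must cover every deficit, a harvested population that is restocked when it dies out, and a buffer whose content cannot be negative are all described by diffusions reflected at zero (see, e.g., \cite{Ferrari}, \cite{Harrison} and \cite{LokkaZervos}). Deciding when to withdraw from such a system is a reflected follower problem \cite{KS85}.

Ferrari \cite{Ferrari} considered the state equation
$$dX^D_t=\mu(X^D_t)dt+\sigma(X^D_t)dB_t+dL^D_t-dD_t,\qquad X^D_0=x\geq 0,$$
in which $D$ is a nondecreasing control and $L^D$ keeps the state nonnegative, and the problem
\begin{equation}
\label{intro}
V(x)=\sup_D\E_x\bigg[\int_0^\infty e^{-rt}\eta(X^D_t)\circ dD_t-\kappa\int_0^\infty e^{-rt}dL^D_t\bigg].
\end{equation}
The coefficients are $C^1$ and Lipschitz, $\sigma>0$, and $+\infty$ is a natural boundary. The reward $\eta$ is $C^2$ and obeys a growth condition, and the cost satisfies $\kappa\geq\max\{0,\eta(0)\}$ (Assumptions \ref{ass:coef} and \ref{ass:reward} below). With $\cG f:=(\frac12\sigma^2f'+\mu f)'-rf$, he distinguishes three cases:
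\begin{itemize}
\item[\textbf{(A)}] $\cG\eta<0$ on $[0,\infty)$;
\item[\textbf{(B)}] $\cG\eta>0$ on $(0,\ox)$ and $\cG\eta<0$ on $(\ox,\infty)$, for some $\ox\in(0,\infty)$;
\item[\textbf{(C)}] $\cG\eta\geq0$ on $[0,\infty)$.
\end{itemize}
His main result \cite[Theorem 3.5]{Ferrari} concerns Cases (A) and (B) with $\kappa>\eta(0)$. It gives $V$ explicitly and shows that it is optimal to reflect the state at the root $b^*$ of an integral equation. Theorems 3.7--3.9 there deal with $\kappa=\eta(0)$ and with Case (C).\footnote{All numbers and all comments refer to the arXiv version of \cite{Ferrari}. We have not compared it with the journal version.}

We prove these four theorems by one argument. Let $p$ and $q$ solve $\frac12\sigma^2u''+\mu u'=ru$, with $p$ positive and $p'(0)=0$, and with $q$ bounded on $[0,\infty)$ and $q'(0)=1$. Put
$$R:=\frac{\eta-\kappa q'}{p'}.$$
One differentiation shows that $R$ increases up to a point $b^*\in[0,\infty]$ and decreases afterwards. The growth condition gives $R(\infty)=0$. The candidate value function $v$ attached to $b^*$ therefore satisfies
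\begin{equation}
\label{intro2}
v'(x)=\kappa q'(x)+p'(x)\max_{x\leq y\leq\infty}R(y),\qquad x>0.
\end{equation}
The choice $y=x$ gives the gradient constraint $v'\geq\eta$. The choice $y=\infty$ shows that $v$ is nondecreasing, hence bounded below, and the verification needs nothing more at infinity.

These two observations replace the longest parts of the proof in \cite{Ferrari}. There the gradient constraint is obtained from an auxiliary diffusion, the identification of its fundamental solutions, a Feynman--Kac formula and the change of scale of \cite{DayanikKaratzas}. The limit in the verification rests on a comparison theorem for reflected equations and an estimate of hitting times. We use none of these, nor the assumption $\inf(r-\mu')>0$. The remaining configurations are simply the endpoints $b^*=0$ and $b^*=\infty$.

One statement has to be corrected. Proposition 3.2 of \cite{Ferrari} asserts that the equation for $b^*$ always has a root in Cases (A) and (B) when $\kappa>\eta(0)$, and this is false. A root exists if and only if $\eta(x)>\kappa q'(x)$ for some $x>0$. Whenever it exists we obtain Ferrari's conclusion in full, and otherwise we show that it is optimal never to act.

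The ingredients of our argument have a long history. Shreve, Lehoczky and Gaver \cite{SLG} evaluated barrier policies by It\^o's formula and treated the reflected problem with constant marginal reward. Finding a barrier by maximizing the reward divided by the derivative of an increasing solution is the method of Alvarez \cite{Alvarez00}; see also \cite{AlvarezLempa} and \cite{Matomaki}. Supremum formulas like \eqref{intro2} for the marginal value come from the same line of work. Jonsson \cite[Section 4]{Jonsson} uses that method for reflected Brownian motion with drift and $\kappa=0$, and exhibits a band policy when the sign conditions fail. Saarinen \cite{Saarinen} characterizes the optimality of barriers for a unit reward and no reflection at the lower endpoint. His identity (2.12), equation (3.9) of \cite{Ferrari} and our \eqref{Rprime} are all instances of Lagrange's identity. Our check of the generator inequality above $b^*$ is the usual one, which also appears in \cite{Ferrari}.

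What we add is the combination that settles \eqref{intro}. The cost of reflection is absorbed into the net reward $\eta-\kappa q'$, and the point at infinity is admitted as a competitor in \eqref{intro2}. The second step supplies the lower bound on $v$, which is immediate for a unit reward without reflection costs, but not for a reward of arbitrary sign. Apart from the one in \cite{Ferrari}, we know of no earlier proof of these theorems.

Section \ref{sec:problem} describes the model and the standard facts that we use. Section \ref{sec:solving} contains the proof, and Section \ref{sec:CS} the example behind the correction. The appendix only translates the notation of \cite{Ferrari} into ours.

\section{Problem formulation}
\label{sec:problem}

\subsection{The Probabilistic Setting}

Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $r>0$ and write $\R_+:=[0,\infty)$.

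\begin{assumption}
\label{ass:coef}
The coefficients $\mu:\R\to\R$ and $\sigma:\R\to(0,\infty)$ are continuously differentiable and Lipschitz, and $+\infty$ is a natural boundary for $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$.
\end{assumption}

Let $x\geq0$, and let $D$ be adapted, nondecreasing and left-continuous, with $D_0=0$. The state is the pathwise unique solution (see \cite{Ma93}) of
\begin{equation}
\label{state}
dX^D_t=\mu(X^D_t)dt+\sigma(X^D_t)dB_t+dL^D_t-dD_t,\qquad X^D_0=x,\qquad X^D\geq0,
\end{equation}
where $L^D$ is the nondecreasing reflection term, with $L^D_0=0$. We call $D$ a \emph{control} if $\Delta D_t:=D_{t+}-D_t\leq X^D_t$ for all $t$. In that case $L^D$ is continuous and $dL^D$ is carried by $\{t:X^D_t=0\}$.

Set $a:=\sigma^2/2$ and
$$\cL f:=af''+\mu f',\qquad \cG f:=(af'+\mu f)'-rf,\qquad S'(x):=\exp\Big(-\int_0^x\frac{\mu(y)}{a(y)}dy\Big).$$
The operator $\cG$ is written $\cL_{\widehat X}-(r-\mu')$ in \cite{Ferrari}. By definition,
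\begin{equation}
\label{commute}
\big((\cL-r)u\big)'=\cG(u'),\qquad u\in C^3.
\end{equation}
Every solution of $\cL u=ru$ is $C^3$, and satisfies $\cG(u')=0$ and $(u'/S')'=ru/(aS')$.

We use the following classical fact \cite[Ch.~II, No.~10]{BS}. The equation $\cL u=ru$ has a positive increasing and a positive decreasing fundamental solution, $\psi$ and $\phi$, and at the natural boundary $+\infty$ one has $\psi'/S'\to\infty$ and $\phi'/S'\to0$. Since $\phi'/S'$ is nonpositive and strictly increasing, $\phi'<0$. Define
\begin{equation}
\label{pq}
q:=\frac{\phi}{\phi'(0)},\qquad p:=\psi-\psi'(0)\,q.
\end{equation}
Then $q$ is negative and bounded on $\R_+$, $q'>0$ and $q'(0)=1$. Also $p>0$ and $p'(0)=0$. Hence $p'/S'$ is strictly increasing, and $p'>0$ on $(0,\infty)$. Finally,
\begin{equation}
\label{limits}
a(0)p''(0)=rp(0),\qquad \lim_{x\uparrow\infty}\frac{q'(x)}{\psi'(x)}=0,\qquad \lim_{x\uparrow\infty}\frac{p'(x)}{\psi'(x)}=1.
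\end{equation}

\subsection{The Singular Control Problem}

\begin{assumption}
\label{ass:reward}
The reward $\eta\in C^2(\R_+)$ satisfies $\eta(x)/\psi'(x)\to0$ as $x\uparrow\infty$, and $\kappa\geq\max\{0,\eta(0)\}$.
\end{assumption}

Assumptions \ref{ass:coef} and \ref{ass:reward} are in force from now on. They follow from the standing assumptions of \cite{Ferrari}; for the growth condition see Lemma \ref{lem:dictionary}.

For a continuous function $g$ and a control $D$ with continuous part $D^c$, let
$$\int_0^Te^{-rt}g(X^D_t)\circ dD_t:=\int_0^Te^{-rt}g(X^D_t)dD^c_t+\sum_{t<T}e^{-rt}\int_0^{\Delta D_t}g(X^D_t-z)dz.$$
The set $\cA(x)$ of \emph{admissible} controls is defined by the condition
\begin{equation}
\label{adm}
\E_x\bigg[\int_0^\infty e^{-rt}|\eta(X^D_t)|\circ dD_t+\kappa\int_0^\infty e^{-rt}dL^D_t\bigg]<\infty.
\end{equation}
We write $\cJ_x(D)$ for the expectation in \eqref{intro}, so that $V(x)=\sup_{D\in\cA(x)}\cJ_x(D)$.

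For $b\in(0,\infty)$ and $x\leq b$, the equation with Lipschitz coefficients $\mu,\sigma$ and reflection at both ends of $[0,b]$ has a unique strong solution \cite[Theorem 4.1]{Tanaka}. Its reflection term at $b$ is the \emph{barrier control} $D^b$. Thus $D^b$ is continuous, $X^{D^b}$ stays in $[0,b]$, and $dD^b$ is carried by $\{t:X^{D^b}_t=b\}$. For $x>b$, the control $D^b$ jumps by $x-b$ at time zero and then proceeds from $b$. We also put $D^\infty:\equiv0$.

Our only other probabilistic tool is It\^o's formula. Given a control $D$ and $n>x$, let $\tau_n:=n\wedge\inf\{t\geq0:X^D_t>n\}$. Then $\tau_n\uparrow\infty$, and $X^D\leq n$ on $[0,\tau_n]$. For $f\in C^2(\R_+)$ we have $f(X^D_t)-f(X^D_{t+})=\int_0^{\Delta D_t}f'(X^D_t-z)dz$, and so, almost surely,
\begin{equation}
\label{ito}
\begin{split}
&\int_0^{\tau_n}e^{-rt}f'(X^D_t)\circ dD_t-f'(0)\int_0^{\tau_n}e^{-rt}dL^D_t\\
&\qquad=f(x)-e^{-r\tau_n}f(X^D_{\tau_n})+\int_0^{\tau_n}e^{-rt}(\cL-r)f(X^D_t)dt+M_n.
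\end{split}
\end{equation}
Here $M_n:=\int_0^{\tau_n}e^{-rt}(\sigma f')(X^D_t)dB_t$ has mean zero, because $\tau_n$ and the integrand are bounded.

\section{Solving the Problem}
\label{sec:solving}

We shall construct a nondecreasing $C^2$ solution of the Hamilton--Jacobi--Bellman equation
\begin{equation}
\label{HJB}
\max\big\{(\cL-r)v,\ \eta-v'\big\}=0\quad\text{on }\R_+,\qquad v'(0)=\kappa.
\end{equation}
Throughout this section we suppose that, for some $\ox\in[0,\infty]$,
\begin{equation}
\label{sign}
\cG\eta\geq0\ \text{ on }(0,\ox),\qquad \cG\eta\leq0\ \text{ on }(\ox,\infty).
\end{equation}
This covers Case (A) with $\ox=0$, Case (B), and Case (C) with $\ox=\infty$.

\subsection{The Free Boundary}

Define
\begin{equation}
\label{defR}
R(x):=\frac{\eta(x)-\kappa q'(x)}{p'(x)}\quad\text{for }0<x<\infty,\qquad R(\infty):=0.
\end{equation}
By \eqref{limits} and Assumption \ref{ass:reward}, $R$ is continuous on $(0,\infty]$. If $\kappa=\eta(0)$, the numerator and the denominator both vanish at zero while $p''(0)>0$, so $R$ extends continuously to $[0,\infty]$. Let
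\begin{equation}
\label{defLambda}
\Lambda(x):=rp(0)\big(\kappa-\eta(0)\big)+\int_0^x\frac{p'(y)}{S'(y)}\,\cG\eta(y)\,dy,\qquad b^*:=\inf\{x>0:\Lambda(x)<0\},
\end{equation}
with $\inf\emptyset=\infty$.

\begin{proposition}
\label{prop:R}
One has $b^*\geq\ox$, and $\Lambda(b^*)=0$ if $b^*<\infty$. On $(0,\infty)$,
\begin{equation}
\label{Rprime}
\frac{a\,(p')^2}{S'}\,R'=\Lambda.
\end{equation}
The function $R$ is nondecreasing on $(0,b^*)$ and strictly decreasing on $(b^*,\infty)$. Moreover, $b^*=\infty$ if and only if $\eta\leq\kappa q'$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Put $f:=\eta-\kappa q'$. Since $(a/S')'=(a'+\mu)/S'$ and $\cG(p')=\cG(q')=0$,
$$\Big(\frac{a}{S'}\big(f'p'-fp''\big)\Big)'=\frac{p'\,\cG f-f\,\cG(p')}{S'}=\frac{p'}{S'}\,\cG\eta.$$
The function differentiated on the left equals $a(p')^2R'/S'$ on $(0,\infty)$. At zero it equals $-a(0)p''(0)f(0)=\Lambda(0)$. This proves \eqref{Rprime}.

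By \eqref{sign}, $\Lambda$ starts from $\Lambda(0)\geq0$, is nondecreasing up to $\ox$, and is nonincreasing afterwards. Hence $b^*\geq\ox$, $\Lambda\geq0$ on $[0,b^*)$, $\Lambda<0$ on $(b^*,\infty)$, and $\Lambda(b^*)=0$ if $b^*$ is finite. The monotonicity of $R$ follows from \eqref{Rprime}. Since $R(\infty)=0$, we get $R\leq0$ everywhere if $b^*=\infty$, and $R>0$ on $(b^*,\infty)$ otherwise.
\end{proof}

In particular $b^*=0$ forces $\kappa=\eta(0)$, so $R(b^*)$ is always defined. For every $b$ at which $R$ is defined, set
\begin{equation}
\label{candidate}
v_b(x):=\kappa q(x\wedge b)+R(b)\,p(x\wedge b)+\int_{x\wedge b}^x\eta(y)dy,\qquad x\geq0.
\end{equation}
Our candidate is $v:=v_{b^*}$.

\begin{proposition}
\label{prop:HJB}
The function $v$ is a nondecreasing $C^2$ solution of \eqref{HJB}.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $u:=\kappa q+R(b^*)p$. Then $\cL u=ru$, $u'(0)=\kappa$, and $v=u$ up to $b^*$. Suppose that $b^*<\infty$. Then
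$$u'(x)-\eta(x)=p'(x)\big(R(b^*)-R(x)\big)=o(|x-b^*|)\qquad\text{as }x\to b^*,$$
because $R'(b^*)=0$ if $b^*>0$, and $p'(0)=0$ if $b^*=0$. Thus $u'(b^*)=\eta(b^*)$ and $u''(b^*)=\eta'(b^*)$.

In all cases, therefore, $v\in C^2(\R_+)$, $v'(0)=\kappa$, and $(\cL-r)v(x)=0$ for $x\leq b^*$. On $(b^*,\infty)$ we have $v'=\eta$. There $(\cL-r)v$ has derivative $\cG\eta\leq0$, by \eqref{commute} and $b^*\geq\ox$. Hence $(\cL-r)v\leq0$ on $\R_+$.
\vspace{0.2cm}

\emph{Step 2.} Let $x>0$. By \eqref{defR} and \eqref{candidate},
$$v'(x)=\kappa q'(x)+p'(x)R(x\vee b^*).$$
By Proposition \ref{prop:R}, $R(x\vee b^*)$ is the maximum of $R$ on $[x,\infty]$. It is at least $R(x)$, so $v'(x)\geq\eta(x)$. It is at least $R(\infty)=0$, so $v'(x)\geq\kappa q'(x)\geq0$.
\end{proof}

\subsection{The Optimal Solution}

\begin{proposition}
\label{prop:barrier}
For all $b\in(0,\infty]$ and $x\geq0$, the control $D^b$ is admissible and $\cJ_x(D^b)=v_b(x)$.
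\end{proposition}

\begin{proof}
If $x>b$, the initial jump earns $\int_b^x\eta(y)dy=v_b(x)-v_b(b)$, so we may assume $x\leq b$. Write
$$d:=\E_x\int_0^\infty e^{-rt}dD^b_t,\qquad \ell:=\E_x\int_0^\infty e^{-rt}dL^{D^b}_t.$$
Let $b<\infty$. Apply \eqref{ito} first to $p$ and then to $q$, take expectations, and let $n\uparrow\infty$. The state stays in $[0,b]$, so bounded and monotone convergence give
$$p'(b)\,d=p(x),\qquad q'(b)\,d-\ell=q(x).$$
The first equality shows that $d$ is finite, and the second that $\ell$ is finite. Hence $D^b\in\cA(x)$ and
$$\cJ_x(D^b)=\eta(b)d-\kappa\ell=\kappa q(x)+\big(\eta(b)-\kappa q'(b)\big)d=v_b(x).$$
If $b=\infty$, apply \eqref{ito} only to $q$, which is bounded on $\R_+$. This gives $\ell=-q(x)<\infty$ and $\cJ_x(D^\infty)=\kappa q(x)=v_\infty(x)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:coef} and \ref{ass:reward} and condition \eqref{sign} hold, and let $b^*$ be given by \eqref{defLambda}. Then $V=v_{b^*}$ on $\R_+$. Moreover:
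\begin{itemize}
\item[(i)] If $0<b^*<\infty$, the barrier control $D^{b^*}$ is optimal.
\item[(ii)] If $b^*=\infty$, that is, if $\eta\leq\kappa\phi'/\phi'(0)$ on $(0,\infty)$, then $D\equiv0$ is optimal and $V=\kappa\phi/\phi'(0)$.
\item[(iii)] If $b^*=0$, then
\begin{equation}
\label{Vzero}
V(x)=\lim_{b\downarrow0}\cJ_x(D^b)=\int_0^x\eta(y)dy+\frac1r\Big(\frac12\sigma^2(0)\eta'(0)+\mu(0)\eta(0)\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $D\in\cA(x)$. By Proposition \ref{prop:HJB} we have $\eta\leq v'$, $v'(0)=\kappa$, $(\cL-r)v\leq0$ and $v\geq v(0)$. So \eqref{ito} with $f=v$ yields
$$\E_x\bigg[\int_0^{\tau_n}e^{-rt}\eta(X^D_t)\circ dD_t-\kappa\int_0^{\tau_n}e^{-rt}dL^D_t\bigg]\leq v(x)-v(0)\,\E_x\big[e^{-r\tau_n}\big].$$
Let $n\uparrow\infty$. By \eqref{adm} and dominated convergence, $\cJ_x(D)\leq v(x)$. Thus $V\leq v$.
\vspace{0.2cm}

\emph{Step 2.} If $b^*>0$, then $v(x)=\cJ_x(D^{b^*})\leq V(x)$ by Proposition \ref{prop:barrier}. This gives $V=v$, (i) and (ii). If $b^*=0$, then $R$ is continuous at zero, and so $V(x)\geq\cJ_x(D^b)=v_b(x)\to v(x)$ as $b\downarrow0$. Again $V=v$. The last expression in \eqref{Vzero} follows from $v'=\eta$ and $(\cL-r)v(0)=0$.
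\end{proof}

\begin{remark}
\label{rem:finite}
Since $\int_0^\infty q'(y)dy\leq|q(0)|$, the boundary $b^*$ is finite whenever $\int_0^\infty\eta^+(y)dy>\kappa|q(0)|$. This includes every constant positive reward, and hence the case study in \cite[Section 4]{Ferrari}.
\end{remark}

\subsection{Cases (A), (B) and (C)}
\label{sec:cases}

It remains to read off the theorems of \cite{Ferrari} in their original form. That paper uses the positive increasing and decreasing fundamental solutions $\widehat\psi$ and $\widehat\phi$ of $\cG f=0$. It also uses, for an arbitrary base point $x_o$,
$$\widehat S'(x):=\exp\Big(-\int_{x_o}^x\frac{\mu(y)+a'(y)}{a(y)}dy\Big),\qquad \widehat m':=\frac{1}{a\widehat S'},\qquad w:=\frac{\widehat\psi'\widehat\phi-\widehat\phi'\widehat\psi}{\widehat S'},$$
where $w$ is a positive constant. Its growth condition is $\eta/\widehat\psi\to0$ at $+\infty$, and its equation (3.10) for the free boundary is
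\begin{equation}
\label{Feq}
\kappa=\eta(0)+\int_0^b\widehat m'(y)\,k(y)\,\cG\eta(y)\,dy,\qquad k:=\frac{\widehat\psi(0)\widehat\phi-\widehat\phi(0)\widehat\psi}{w}.
\end{equation}
Given a root $b>0$, the candidate (3.13) of \cite{Ferrari} is the $C^2$ function $f$ with $\cL f=rf$ on $[0,b]$ and $f'=\eta$ on $[b,\infty)$. There is only one such function, because $f'(b)=\eta(b)$ and $rf(b)=a(b)\eta'(b)+\mu(b)\eta(b)$.

\begin{corollary}[Theorems 3.5 and 3.7--3.9 of \cite{Ferrari}, with the existence claim corrected]
\label{cor:Ferrari}
Under the standing assumptions of \cite{Ferrari} the following statements hold.
\begin{itemize}
\item[(i)] In Case (A) with $\kappa>\eta(0)$, and in Case (B), equation \eqref{Feq} has a positive root if and only if $\eta(x)>\kappa\phi'(x)/\phi'(0)$ for some $x>0$. The positive root is then unique, equals $b^*$ and exceeds $\ox$; the associated candidate equals $V$; and $D^{b^*}$ is optimal. If there is no positive root, $D\equiv0$ is optimal.
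\item[(ii)] In Case (A) with $\kappa=\eta(0)$, the value is \eqref{Vzero}. For small $\delta>0$, equation \eqref{Feq} with $\eta(0)+\delta$ in place of $\kappa$ has a unique positive root $b^*_\delta$, and $\cJ_x(D^{b^*_\delta})\to V(x)$ as $\delta\downarrow0$.
\item[(iii)] In Case (C), $D\equiv0$ is optimal and $V=\kappa\phi/\phi'(0)$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:dictionary}, Theorem \ref{thm:main} applies and \eqref{Feq} is the equation $\Lambda(b)=0$.

In (i), $\Lambda$ is positive at $\ox$ and on $(0,\ox)$, and strictly decreasing after $\ox$. It therefore has a positive root exactly when $b^*<\infty$, and that root is $b^*>\ox$. By Step 1 of the proof of Proposition \ref{prop:HJB}, the associated candidate is $v$. Now use Theorem \ref{thm:main}(i) and (ii).

In (ii), $\Lambda$ decreases strictly from $\Lambda(0)=0$, so $b^*=0$. The perturbed equation is $\Lambda(b)=-rp(0)\delta$. For small $\delta$ it has a unique root, which tends to zero with $\delta$, and Theorem \ref{thm:main}(iii) applies.

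In (iii), $b^*\geq\ox=\infty$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} does not use Assumption 2.3 of \cite{Ferrari} (that $\inf(r-\mu')>0$), its Assumption 2.5 (on the limits of $\psi'$ and $\phi'$), or the integrability condition in its Assumption 2.9. Nor does it use any hypothesis on the boundary $-\infty$ or on the boundaries of the auxiliary diffusion.
\end{remark}

\section{A Case Study with Brownian Dynamics: Existence of the Free Boundary}
\label{sec:CS}

Take $\mu=0$, $\sigma=\sqrt2$ and $r=1$. Then $S'=1$, $\cG f=f''-f$, and
$$\psi(x)=\widehat\psi(x)=e^x,\qquad\phi(x)=\widehat\phi(x)=e^{-x},\qquad q(x)=-e^{-x},\qquad p(x)=2\cosh x.$$
For $\theta\in[0,1]$ and $\kappa\geq1+\theta$, consider the positive reward
$$\eta(x):=2e^{-x}-e^{-2x}+\theta e^{-3x},\qquad\text{for which}\qquad\cG\eta(x)=-3e^{-2x}+8\theta e^{-3x}.$$
All the standing assumptions of \cite{Ferrari} hold. The auxiliary diffusion is again $\sqrt2B$, both boundaries are natural, and $r-\mu'=1$. Also $\psi'(+\infty)=\infty$, $\phi'(-\infty)=-\infty$ and $\eta/\widehat\psi\to0$. The remaining condition is the discounted integrability of $|\cG\eta|$ along the auxiliary diffusion. It holds because $\cG\eta$ is bounded, and stays bounded if $\eta$ is extended to a $C^2$ function vanishing on $(-\infty,-1]$.

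For $\theta=0$ we are in Case (A), and \eqref{defLambda} gives
$$\Lambda(b)=2(\kappa-2)+3e^{-b}-e^{-3b}.$$
All three regimes of Theorem \ref{thm:main} occur: $b^*=0$ if $\kappa=1$, $b^*\in(0,\infty)$ if $1<\kappa<2$, and $b^*=\infty$ if $\kappa\geq2$. In the last regime \eqref{Feq} has no root and $V(x)=-\kappa e^{-x}$.

For $3/8<\theta\leq1$ we are in Case (B), with $\ox=\log(8\theta/3)$. If $\kappa=2$, then $\eta\leq\kappa q'$, so again $b^*=\infty$. Here $\kappa>\eta(0)$ when $\theta<1$, and $\kappa=\eta(0)$ when $\theta=1$.

Thus \cite[Proposition 3.2]{Ferrari} fails in both cases, and the criterion in Corollary \ref{cor:Ferrari}(i) cannot be omitted. The proof given there takes a factor $\cG\eta(\xi)$ out of the integral in \eqref{Feq} by the mean value theorem, and then lets $b\uparrow\infty$. But $\xi$ depends on $b$, and that factor can tend to zero.

\appendix

\section{}

The following lemma serves only to compare our statements with those of \cite{Ferrari}. It plays no part in the proof of Theorem \ref{thm:main}.

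\begin{lemma}
\label{lem:dictionary}
Let Assumption \ref{ass:coef} hold, let $\eta\in C^2(\R_+)$, and use the notation of Section \ref{sec:cases}. If $\eta/\widehat\psi\to0$ at $+\infty$, then $\eta/\psi'\to0$ at $+\infty$. Moreover, \eqref{Feq} is equivalent to $\Lambda(b)=0$.
\end{lemma}

\begin{proof}
The functions $p'$ and $q'$ solve $\cG f=0$. They are linearly independent, since $p'(0)=0$, $p''(0)>0$ and $q'(0)=1$. So $\widehat\psi$ is a linear combination of them, and $\widehat\psi/\psi'$ is bounded near $+\infty$ by \eqref{limits}. This proves the first claim.

The function $k$ solves $\cG k=0$ with $k(0)=0$ and $k'(0)=-\widehat S'(0)$. Hence $k=-\widehat S'(0)\,p'/p''(0)$. By definition, $a\widehat S'=a(0)\widehat S'(0)S'$. Together with \eqref{limits} this gives
$$\widehat m'\,k=-\frac{p'}{a(0)p''(0)\,S'}=-\frac{p'}{rp(0)\,S'}.$$
Multiplying \eqref{Feq} by $rp(0)$ now turns it into $\Lambda(b)=0$.
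\end{proof}

\end{document}
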